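\documentclass{article}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\restatedname}{}
\newtheorem*{innerrestated}{\restatedname}
\newenvironment{restated}[1]
  {\renewcommand{\restatedname}{#1}\begin{innerrestated}}
  {\end{innerrestated}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\filt}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bigOt}{\widetilde{\mathcal{O}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\design}{\textsc{Clip-OGD}}

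\title{\design{} Revisited: A Short Proof of the Neyman Regret Bound for Sequential Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clinical trials and online experiments alike, units often arrive one at a time, and early outcomes can be used to assign later treatments more efficiently.
Dai, Gradu, and Harshaw showed that their adaptive design \design{} has $\bigOt(\sqrt{T})$ expected Neyman regret for fixed potential outcomes satisfying moment bounds.
Much of their proof is spent on errors that arise while the clipping interval does not yet contain the optimal treatment probability.
We give a self-contained proof, about half a page long, in which these errors never appear.
The observation is that a clipping interval which is too narrow to contain the optimum is narrow enough to bound the cost directly.
The proof covers the same design and parameters under no additional assumptions, and it gives a sharper finite-sample bound.
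We also show that the resulting cost of the early rounds is nearly attained, which determines exactly when the explicit bound in the appendix of the original paper is valid.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Whether it tests a drug, a policy, or a product, a randomized experiment is more precise when units are divided well between treatment and control.
The best division, known as the Neyman allocation, depends on outcomes that have not been seen when the experiment begins.
If units arrive sequentially, the experimenter can try to learn it along the way.

This is the problem of Adaptive Neyman Allocation.
\citet{Dai2023} formulated it as online convex optimization and proposed \design{}, a design that runs stochastic gradient descent on the treatment probability and clips the iterates to a slowly widening interval.
Their main result (Theorem~4.2 of that paper) is that the expected Neyman regret after $T$ rounds is $\bigOt(\sqrt{T})$.

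In this paper, we give a simpler proof of that theorem.
The textbook analysis of gradient descent does not apply as it stands, because it needs the comparator to lie in the set onto which the iterates are projected, and in the early rounds it may not.
The original proof perturbs the textbook analysis and then estimates the accumulated perturbations, using five lemmas and a proposition.
We observe that the early rounds need no analysis of gradient descent at all.

Our contributions are the following.
\begin{enumerate}
\item \textbf{A Short Proof}:
We bound the early rounds by one application of the Cauchy--Schwarz inequality and the remaining rounds by the unperturbed telescoping argument.
This yields the $\bigOt(\sqrt{T})$ theorem in full, with a finite-sample bound for every choice of parameters (Theorem~\ref{thm:main}).
The entire proof is Appendix~\ref{app:main}, and it cites no lemma from elsewhere.

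\item \textbf{The Subpolynomial Factor}:
We give an example on which our bound for the early rounds is nearly attained.
It follows that the explicit bound stated in the appendix of \citet{Dai2023} holds only when the ratio of the moment bounds is at most $2e^2-1$.
Theorem~\ref{thm:main} implies it throughout that range (Corollary~\ref{cor:explicit}).
\end{enumerate}

\subsection{Related Work}\label{sec:related}

Variance-minimizing allocation is due to \citet{Neyman1934}, and \citet{Robbins1952} raised the question of learning it sequentially.
\citet{Hahn2011} analyze a two-stage design for outcomes sampled from a super-population.
The setting, the design, and the theorem studied here all belong to \citet{Dai2023}, whose proof is the only earlier one that we know.

Later design-based results concern other algorithms.
\citet{Noarov2025} obtain nearly logarithmic regret for a version of \design{} with step size of order $1/t$.
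They assume that every outcome is bounded and that $y_t(1)^2+y_t(0)^2$ is bounded below for every unit, which makes the costs strongly convex.
\citet{Zhou2026} analyze a differentially private version under the same conditions.
\citet{Chen2025} work under moment conditions and replace clipping by a sigmoidal transformation, obtaining the optimal dependence on $T$ for regression-adjusted estimators.
None of these theorems contains the one proved here.

The tools that we use are standard.
The telescoping argument is that of \citet{Zinkevich2003}, applied to unbiased gradient estimates as in \citet{Flaxman2005}.
It is well known that with a constant step size the argument can be started at any round; regret on subintervals is the subject of \citet{Hazan2007}.
Dividing the analysis of a clipped design into two phases also has a precedent: \citet{Neopane2024} separate a clipping phase from a concentration phase for a plug-in design in a super-population setting.
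Section~\ref{sec:comparison} lists the ingredients that we retain from the original proof.

\section{Preliminaries}\label{sec:prelim}

We use the setting and notation of \citet{Dai2023}.
An experiment has a known number $T\ge 2$ of rounds.
In round $t$, a unit arrives and is given a random treatment $Z_t\in\{0,1\}$.

\subsection{Potential Outcomes and Neyman Regret}

Unit $t$ has fixed real potential outcomes $y_t(1)$ and $y_t(0)$, of which only $Y_t=y_t(Z_t)$ is revealed.
Let $\filt_t$ be the $\sigma$-algebra generated by $Z_1,\dots,Z_{t-1}$.
A design specifies the probabilities $P_t=\Pr(Z_t=1\mid\filt_t)$ in terms of the data observed so far.
The cost of using probability $p\in(0,1)$ in round $t$ is the nonnegative convex function
\[
f_t(p)=\frac{y_t(1)^2}{p}+\frac{y_t(0)^2}{1-p}\enspace.
\]

\begin{definition}
The \emph{Neyman regret} is
$\displaystyle\regret_T=\sum_{t=1}^T f_t(P_t)-\min_{0<p<1}\sum_{t=1}^T f_t(p)$.
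\end{definition}

The minimizer $p^*$ is called the \emph{Neyman probability}.
The statistical meaning of the definition, which our proofs do not use, is as follows.
The variance of the adaptive Horvitz--Thompson estimator of the average treatment effect, minus its variance under the best fixed probability, equals $\E[\regret_T]/T^2$.

\subsection{Asymptotics and Assumptions}

Asymptotic statements refer to a triangular array, so the outcomes may depend on $T$.
As in the original paper, $\bigOt(\cdot)$ suppresses subpolynomial factors, meaning factors of size $T^{o(1)}$.
Logarithms are natural.
Write $S(k)=\big(\frac1T\sum_{t=1}^T y_t(k)^2\big)^{1/2}$.

\begin{assumption}\label{ass:moments}
For constants $0<c\le C$ that do not depend on $T$, and for both $k\in\{0,1\}$,
\[
c\le S(k)\le\Big(\frac1T\sum_{t=1}^T y_t(k)^4\Big)^{1/4}\le C\enspace.
\]
\end{assumption}

Throughout, we put $a=1+C/c$.
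The design is not told $c$ or $C$, the units may come in any order, and individual outcomes may grow with $T$.
\citet{Dai2023} further assume that $c<1$ and that the correlation $\rho=\frac1T\sum_t y_t(1)y_t(0)/(S(1)S(0))$ is at least $-(1-c)$.
Our upper bound needs neither condition.

\subsection{The \design{} Design}

Algorithm~\ref{alg:design} describes the design.
It has a step size $\eta>0$ and a decay parameter $\alpha>0$, which governs how fast the clipping interval widens.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\design{} \citep{Dai2023}}\label{alg:design}
$P_0\gets 1/2$ and $G_0\gets 0$\;
\For{$t=1,\dots,T$}{
$\delta_t\gets\frac12\,t^{-1/\alpha}$\;
$P_t\gets$ the point of $[\delta_t,1-\delta_t]$ nearest to $P_{t-1}-\eta G_{t-1}$\;
Draw $Z_t\sim\mathrm{Bernoulli}(P_t)$ and record $Y_t=y_t(Z_t)$\;
$G_t\gets -Y_t^2/P_t^3$ if $Z_t=1$, and $G_t\gets Y_t^2/(1-P_t)^3$ if $Z_t=0$\;
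}
\end{algorithm}

\section{The Regret of \design{}: A Two-Phase Approach}\label{sec:main}

\subsection{Main Theorem: Small Costs or a Feasible Comparator}

Assumption~\ref{ass:moments} places the Neyman probability in $[1/a,1-1/a]$.
This interval and the clipping interval $[\delta_t,1-\delta_t]$ are both centered at $1/2$, so one contains the other, and either containment is useful.
While the clipping interval is the smaller one, the design pays at most $a\,(y_t(1)^2+y_t(0)^2)$ per round, whatever its updates do.
Once the clipping interval is the larger one, it contains $p^*$ and the textbook analysis applies.
Adding the two contributions gives the theorem.

\newcommand{\mainstatement}{%
Suppose that Assumption~\ref{ass:moments} holds, and let $a=1+C/c$.
For all $\eta>0$ and $\alpha>0$, \design{} satisfies
\[
\E[\regret_T]\le 2aC^2(a/2)^{\alpha/2}\sqrt{T}+\frac{1}{2\eta}+32\,C^4\eta\,T^{1+5/\alpha}\enspace.
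\]
In particular, if $\eta=1/\sqrt{T}$ and $\alpha=\sqrt{5\log T}$, then
\[
\E[\regret_T]\le\Big(2aC^2(a/2)^{\alpha/2}+\tfrac12+32\,C^4e^{\alpha}\Big)\sqrt{T}=\bigOt\big(\sqrt{T}\big)\enspace.
\]
}
\begin{theorem}\label{thm:main}
\mainstatement
\end{theorem}

The final $\bigOt(\sqrt{T})$ assertion is Theorem~4.2 of \citet{Dai2023}.
The general bound also recovers their remark that any constant $\alpha>5$ gives sublinear regret: the step size $\eta=T^{-(1+5/\alpha)/2}$ yields $\E[\regret_T]\le\bigO(T^{(1+5/\alpha)/2})$.

\subsection{Comparison with the Original Proof}\label{sec:comparison}

Several ingredients of Appendix~\ref{app:main} already appear in Appendix~C of \citet{Dai2023}.
They are the interval containing $p^*$, the threshold $(a/2)^\alpha$, the second moment of $G_t$, the telescoping sum, and the use of Cauchy--Schwarz to control the outcomes of early units.
We derive each of them again where it is needed.

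The difference is that the original proof linearizes the cost and follows the squared distance to $p^*$ in every round, including those in which clipping can push the iterate away from $p^*$.
This calls for four further steps:
\begin{enumerate}
\item a projection inequality with an error term, for a comparator outside the interval (their Lemma~C.1);
\item a perturbed one-round regret inequality, obtained by squaring that inequality and estimating the cross terms (their Lemma~C.4);
\item a bound on $\E|G_t|$, in addition to the bound on $\E[G_t^2]$ (their Lemma~C.5);
\item estimates of the two error sums $\sum_t\delta_t$ and $\sum_t\delta_t\,\E|G_t|$ over the early rounds (their Proposition~C.1).
\end{enumerate}
The single line \eqref{eq:early} replaces all four.

The shorter route also loses less.
In the original proof the projection errors are divided by the step size, which produces a term of order $(a/2)^{\alpha}\sqrt{T}$ when $\eta=1/\sqrt{T}$.
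Our bound on the early rounds does not involve $\eta$ and has order $(a/2)^{\alpha/2}\sqrt{T}$.

\section{Examining the Subpolynomial Factor}\label{sec:factor}

Ignoring the updates in the early rounds may seem wasteful.
The next proposition shows that in the worst case it is not: the factor $(a/2)^{\alpha/2}$ is attained up to an arbitrarily small change in its base.
Nothing in this section is needed for Theorem~\ref{thm:main}.

\newcommand{\lowerstatement}{%
Fix $0<c<C$ and $b$ with $2<b<a$, and let $\alpha=\sqrt{5\log T}$.
There is a constant $\gamma>0$ with the following property.
For every sufficiently large $T$, there are positive potential outcomes satisfying Assumption~\ref{ass:moments} on which \design{}, with any step size and for every realization of the treatments, has
\[
\regret_T\ge\gamma\,(b/2)^{\alpha/2}\sqrt{T}\enspace.
\]
}
\begin{proposition}\label{prop:lower}
\lowerstatement
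\end{proposition}

Positive outcomes have $\rho>0$, so for $c<1$ the example meets all the assumptions of the original paper.
Since $(b/2)^{\alpha/2}$ outgrows every power of $\log T$, the factor hidden in $\bigOt(\sqrt{T})$ cannot be taken to be polylogarithmic.

Appendix~C of \citet{Dai2023} also states an explicit form of their theorem, numbered 4.2*.
For $\eta=1/\sqrt{T}$ and $\alpha=\sqrt{5\log T}$, it asserts that
\begin{equation}\label{eq:claimed}
\E[\regret_T]\le\big(4e^{a/2}+32\,C^4+4C^2e^{2+a/2}\big)\,e^{\alpha}\sqrt{T}\enspace.
\end{equation}
Its derivation uses the inequality $y^r\le e^{1+y}e^r$ with $y=a/2$, which is false when $y>e$ and $r$ is large.
The slip does not affect their $\bigOt(\sqrt{T})$ conclusion, because $(a/2)^\alpha$ is subpolynomial in any case.
It does affect \eqref{eq:claimed}, and our two bounds say exactly how.

\newcommand{\explicitstatement}{%
Let $\eta=1/\sqrt{T}$ and $\alpha=\sqrt{5\log T}$.
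If $a\le 2e^2$, then Assumption~\ref{ass:moments} implies \eqref{eq:claimed} for every $T\ge2$.
If $a>2e^2$, then there are positive outcomes satisfying Assumption~\ref{ass:moments} for which $\E[\regret_T]/(e^{\alpha}\sqrt{T})\to\infty$, so \eqref{eq:claimed} fails with any leading constant.
}
\begin{corollary}\label{cor:explicit}
\explicitstatement
\end{corollary}

Thus the short proof delivers the explicit bound for every pair $(c,C)$ for which that bound is true, namely those with $C/c\le 2e^2-1\approx 13.8$.

\section{Conclusion}\label{sec:conclusion}

We have shown that the $\bigOt(\sqrt{T})$ guarantee for \design{} is the textbook guarantee for stochastic gradient descent, started after a subpolynomial number of rounds whose cost is controlled by the clipping alone.
The argument is shorter than the original one, and its estimate for those rounds is nearly sharp.

Two directions remain.
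First, our lower bound concerns only the early rounds, and we have not shown that the term $32\,C^4e^\alpha\sqrt{T}$ from the later rounds has the right order.
Second, the bound on the early rounds makes no reference to the update rule, so it may also shorten the analysis of other clipped designs.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2025)]{Chen2025}
F.~Chen, S.~Ge, J.~Qian, and C.~Harshaw.
\newblock Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators.
\newblock arXiv:2511.19905, 2025. Revised November 2026.

\bibitem[Dai et~al.(2023)]{Dai2023}
J.~Dai, P.~Gradu, and C.~Harshaw.
\newblock Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments.
\newblock In \emph{Advances in Neural Information Processing Systems 36}, 2023.
\newblock Statement numbers refer to arXiv:2305.17187.

\bibitem[Flaxman et~al.(2005)]{Flaxman2005}
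A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan.
\newblock Online convex optimization in the bandit setting: Gradient descent without a gradient.
\newblock In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2005.

\bibitem[Hahn et~al.(2011)]{Hahn2011}
J.~Hahn, K.~Hirano, and D.~Karlan.
\newblock Adaptive experimental design using the propensity score.
\newblock \emph{Journal of Business \& Economic Statistics}, 29(1):96--108, 2011.

\bibitem[Hazan and Seshadhri(2007)]{Hazan2007}
E.~Hazan and C.~Seshadhri.
\newblock Adaptive algorithms for online decision problems.
\newblock IBM Research Report RJ10418, 2007.

\bibitem[Neopane et~al.(2024)]{Neopane2024}
O.~Neopane, A.~Ramdas, and A.~Singh.
\newblock Logarithmic Neyman regret for adaptive estimation of the average treatment effect.
\newblock arXiv:2411.14341, 2024.

\bibitem[Neyman(1934)]{Neyman1934}
J.~Neyman.
\newblock On the two different aspects of the representative method: The method of stratified sampling and the method of purposive selection.
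\newblock \emph{Journal of the Royal Statistical Society}, 97(4):558--625, 1934.

\bibitem[Noarov et~al.(2025)]{Noarov2025}
G.~Noarov, R.~Fogliato, M.~Bertran, and A.~Roth.
\newblock Stronger Neyman regret guarantees for adaptive experimental design.
\newblock arXiv:2502.17427, 2025.

\bibitem[Robbins(1952)]{Robbins1952}
H.~Robbins.
\newblock Some aspects of the sequential design of experiments.
\newblock \emph{Bulletin of the American Mathematical Society}, 58(5):527--535, 1952.

\bibitem[Zhou et~al.(2026)]{Zhou2026}
Y.~Zhou, Z.~Wang, X.~Qiao, and D.~Li.
\newblock Differentially private adaptive Neyman allocation for sequential experiments.
\newblock arXiv:2612.46313, 2026.

\bibitem[Zinkevich(2003)]{Zinkevich2003}
M.~Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

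\newpage
\appendix

\section{Analysis of the Neyman Regret (Theorem~\ref{thm:main})}\label{app:main}

We restate the theorem and give its complete proof.

\begin{restated}{Theorem~\ref{thm:main}}
\mainstatement
\end{restated}

\begin{proof}
The convex function $\sum_t f_t(p)=T\big(S(1)^2/p+S(0)^2/(1-p)\big)$ has zero derivative at $p^*=S(1)/(S(1)+S(0))$, and $p^*\in[1/a,1-1/a]$ because $S(1),S(0)\in[c,C]$.
Call round $t$ \emph{early} if $\delta_t>1/a$, that is, if $t<(a/2)^\alpha$.
The early rounds are $1,\dots,m$ for some $0\le m\le\min\{T,(a/2)^\alpha\}$.

\medskip\noindent\textbf{Early rounds.}
For $t\le m$, both $P_t$ and $1-P_t$ exceed $1/a$.
By $f_t(p^*)\ge0$, Cauchy--Schwarz, and $\sum_{t=1}^T y_t(k)^4\le C^4T$,
\begin{equation}\label{eq:early}
\sum_{t=1}^{m}\big(f_t(P_t)-f_t(p^*)\big)
\le a\sum_{t=1}^{m}\big(y_t(1)^2+y_t(0)^2\big)
\le 2aC^2\sqrt{mT}\enspace.
\end{equation}

\noindent\textbf{Late rounds.}
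Let $m<t\le T$, and define $P_{T+1}$ by one more step of the update rule.
Since $\delta_{t+1}\le\delta_t\le1/a$, the interval $[\delta_{t+1},1-\delta_{t+1}]$ contains $p^*$, so clipping to it cannot increase the distance to $p^*$.
Hence
\begin{equation}\label{eq:step}
(P_{t+1}-p^*)^2\le(P_t-\eta G_t-p^*)^2=(P_t-p^*)^2-2\eta\,G_t(P_t-p^*)+\eta^2G_t^2\enspace.
\end{equation}
Averaging over the two values of $Z_t$ gives
\[
\E[G_t\mid\filt_t]=f_t'(P_t)
\quad\text{and}\quad
\E[G_t^2\mid\filt_t]=\frac{y_t(1)^4}{P_t^5}+\frac{y_t(0)^4}{(1-P_t)^5}\le\frac{y_t(1)^4+y_t(0)^4}{\delta_T^5}\enspace.
\]
By convexity, $f_t(P_t)-f_t(p^*)\le f_t'(P_t)(P_t-p^*)=\E[G_t(P_t-p^*)\mid\filt_t]$.
Taking expectations and using \eqref{eq:step}, with $D_t=\E[(P_t-p^*)^2]\in[0,1]$, we get
\begin{equation}\label{eq:late}
\sum_{t=m+1}^{T}\E\big[f_t(P_t)-f_t(p^*)\big]
\le\sum_{t=m+1}^{T}\Big(\frac{D_t-D_{t+1}}{2\eta}+\frac{\eta}{2}\,\E[G_t^2]\Big)
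\le\frac{1}{2\eta}+\frac{\eta\,C^4T}{\delta_T^5}\enspace.
\end{equation}

The first bound is the sum of \eqref{eq:early} and \eqref{eq:late}, as $m\le(a/2)^\alpha$ and $\delta_T^{-5}=32\,T^{5/\alpha}$.
For $\alpha=\sqrt{5\log T}$ we have $T^{5/\alpha}=e^\alpha$, which gives the second.
Finally, $e^\alpha$ and $(a/2)^{\alpha/2}$ are $T^{o(1)}$ because $\alpha=o(\log T)$.
\end{proof}

\section{Analysis of the Subpolynomial Factor}\label{app:factor}

This appendix proves the two statements of Section~\ref{sec:factor}.

\subsection{The Cost of the Early Rounds (Proposition~\ref{prop:lower})}

The example places large control outcomes in the rounds where clipping forces the treatment probability to be too high.

\begin{restated}{Proposition~\ref{prop:lower}}
\lowerstatement
\end{restated}

\begin{proof}
Since $c/(c+C)=1/a<1/b$, we can fix $s\in(c,C)$ such that $q=c/(c+s)<1/b$.
Put $\varepsilon=C^2-s^2>0$ and $n=\lfloor(b/2)^\alpha\rfloor$.
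Because $b>2$, we have $n\ge1$ and $n\ge\frac12(b/2)^\alpha$.
Because $n=T^{o(1)}$, we have $n\le T$ for large $T$.
Define positive outcomes by
\[
y_t(1)^2=c^2
\quad\text{and}\quad
y_t(0)^2=s^2+\varepsilon\sqrt{T/n}\cdot\ind{t\le n}\enspace.
\]
Every outcome is at least $c$, the treatment outcomes are at most $C$, and the triangle inequality in $\ell_2$ gives $\big(\frac1T\sum_t y_t(0)^4\big)^{1/2}\le s^2+\varepsilon=C^2$.
So Assumption~\ref{ass:moments} holds.

The costs are
\[
f_t(p)=\Big(\frac{c^2}{p}+\frac{s^2}{1-p}\Big)+\frac{\varepsilon\sqrt{T/n}}{1-p}\cdot\ind{t\le n}\enspace,
\]
and the term in parentheses is minimized at $p=q$.
For $t\le n$, clipping forces $P_t\ge\delta_n\ge1/b$.
Comparing with the fixed probability $q$, and using that $1/(1-p)$ has slope at least $1$ on $(0,1)$, we obtain
\[
\regret_T
\ge\sum_{t=1}^T\big(f_t(P_t)-f_t(q)\big)
\ge\varepsilon\sqrt{T/n}\,\sum_{t=1}^{n}\Big(\frac{1}{1-P_t}-\frac{1}{1-q}\Big)
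\ge\varepsilon\Big(\frac1b-q\Big)\sqrt{nT}\enspace.
\]
The claim follows with $\gamma=\varepsilon(1/b-q)/\sqrt2$.
\end{proof}

\subsection{Validity of the Explicit Bound (Corollary~\ref{cor:explicit})}

\begin{restated}{Corollary~\ref{cor:explicit}}
\explicitstatement
\end{restated}

\begin{proof}
If $a\le2e^2$, then $(a/2)^{\alpha/2}\le e^\alpha$.
Also $2a\le4e^{2+a/2}$ and $\frac12\le4e^{a/2}e^\alpha$.
The second bound of Theorem~\ref{thm:main} therefore implies \eqref{eq:claimed} term by term.

If $a>2e^2$, apply Proposition~\ref{prop:lower} with $b\in(2e^2,a)$.
On the resulting outcomes,
\[
\frac{\E[\regret_T]}{e^\alpha\sqrt{T}}\ge\gamma\Big(\frac{b}{2e^2}\Big)^{\alpha/2}\longrightarrow\infty\enspace.
\qedhere
\]
\end{proof}

\end{document}
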